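\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[authoryear,round]{natbib}
\usepackage{algorithm,algpseudocode}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\vq}{\bm{q}}
\newcommand{\vx}{\bm{x}}
\newcommand{\cS}{\mathcal{S}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Hierarchical Retrieval: Dimension Linear in the Width, at Any Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In hierarchical retrieval (HR), $m$ documents form a directed acyclic graph, and a query must retrieve one document together with all its ancestors. You et al.\ (2025) showed that a dual encoder can do this in dimension $O(s\log m)$ when each query has at most $s$ relevant documents. We show that $s$ can be replaced by the \emph{width} $w\le s$, the largest number of pairwise incomparable documents relevant to one query. We first prove that dimension $3w$ suffices, whatever the size, depth or treewidth of the hierarchy. This is optimal within a factor of $3/2$, and it extends the known three-dimensional embedding of trees, the case $w=1$, to all hierarchies. We then turn to unit-norm embeddings with a margin. We obtain margin $\Omega(1/\sqrt\sigma)$ in dimension $O(\sigma\log m)$, where $\sigma=O(\min\{s,\,w\log m\log^2(2s)\})$ takes the place of $s$ in the earlier guarantee. For $m\ge 12w^2$ and $s>w$, this margin is optimal up to one logarithmic factor. Both constructions run in randomized polynomial time.
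\end{abstract}

\section{Introduction}

A \textbf{Dual Encoder (DE)} maps queries and documents to vectors and ranks the documents by their inner product with the query. The dimension of these vectors sets the cost of storage and search, and it also limits the relevance patterns that the model can express.

This paper concerns \textbf{Hierarchical Retrieval (HR)}, introduced by \citet{you2025}. The documents are the nodes of a directed acyclic graph (DAG) whose edges lead from specific concepts to general ones. A query such as ``electric guitar'' should return its exact match and everything above it, including ``guitar'', ``string instrument'' and ``electrical device''. The main theorem of \citet{you2025} gives embeddings of dimension $O(s\log m)$ for $m$ documents and at most $s$ relevant documents per query. It makes no use of the order among the relevant documents, and it becomes weak in deep hierarchies. \citet{gokhale2026} removed the dependence on $s$ when the whole graph is close to a tree, obtaining dimension $3$ for rooted trees and $O(t\log m)$ for treewidth $t$.

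\paragraph{What should the dimension depend on?}
A concept may have many ancestors but only a few independent ways of being generalized. In the example there are two, as an instrument and as a device. We measure this by the \emph{width} $w$: the largest number of documents relevant to one query, none of which is an ancestor of another. Like $s$, the width is determined by looking at one query at a time. It can be $2$ while $s$ and the treewidth are both polynomial in $m$.

By the theorem of \citet{dilworth1950}, each relevant set splits into at most $w$ chains, and one chain is easy to embed. However, the splittings for different queries need not agree. A document with two parents may have to continue the chain of its first parent for one query and that of its second parent for another, while its embedding stays fixed. So we ask:
\begin{quote}\centering\em
Q1: Is the dimension needed for HR bounded in terms of the \textbf{width} alone?
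\end{quote}
We show that it is, with a linear bound.

\paragraph{What about the margin?}
In a fixed dimension, the scores of unit vectors cannot stay well separated as $m$ grows. The construction of \citet{you2025} spends more dimensions and separates relevant from irrelevant scores by an amount of order $1/\sqrt s$. This raises a second question:
\begin{quote}\centering\em
Q2: Does small width also give a large \textbf{margin} in low dimension?
\end{quote}
The answer is again yes. Our contributions are the following.

\begin{itemize}
\item \textbf{Dimension $3w$ suffices for every hierarchy.} The bound has no dependence on $m$ or $s$, and the embeddings can be computed in polynomial time (Section~\ref{sec:geometry}).
\item \textbf{Width also controls the margin.} We replace $s$ by $O(\min\{s,\,w\log m\log^2(2s)\})$ in both the dimension and the margin of \citet{you2025}. The main step is a single chain partition of the hierarchy in which every query meets $O(w\log m)$ chains (Section~\ref{sec:margin}).
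\item \textbf{Both results are close to optimal.} Dimension $2w$ is necessary, and our margin is within one logarithmic factor of the best worst-case margin in any dimension (Section~\ref{sec:limits}).
\end{itemize}

\subsection{Related Work}

\paragraph{Dimension of dual encoders.}
For arbitrary relevant sets of size at most $s$, the moment curve gives embeddings of dimension $2s+1$ \citep{afr1985}, which is optimal for threshold zero \citep{amy2016}. Random embeddings of dimension $O(s\log m)$ appear in \citet{guo2019} and \citet{you2025}. Following \citet{weller2025}, \citet{bangachev2026} show that the worst-case margin for such sets is $\Theta(1/\sqrt s)$, and that the best margin $\eps$ of any relevance matrix is nearly attained in dimension $O(\eps^{-2}\log m)$. The work closest to ours is \citet{gokhale2026}. Besides the bounds above, they obtain dimension $c+3$ for a DAG with $c$ cross-edges, meaning edges not implied by a spanning forest, and show that some DAGs need dimension $\Omega(m)$.

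\paragraph{Chains and width.}
Orders in which every ancestor set has bounded width were studied by \citet{knill1994} as \emph{locally $k$-wide} families, with the aim of bounding their size. Chain partitions are a standard tool for reachability queries \citep{jagadish1990}, and \citet{fulkerson1956} related them to matchings. Our partition lemma extends the logarithmic guarantee of heavy-path decomposition \citep{sleator1983} from trees to DAGs. It is close in spirit to the weighted Dilworth theorem of \citet{hujdurovic2017}, which optimizes a total cost where we need a bound for every query. Our first construction borrows three classical tools: quadratics on the moment curve, isolation of a matching by random exponents \citep{mvv1987}, and the use of nearly rank-one maps to move cones into one another, as in ping-pong arguments \citep{tits1972}.

\section{Problem Setup}
\label{sec:setup}

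\paragraph{Hierarchical Retrieval (HR).}
The documents are the nodes $[m]=\{1,\dots,m\}$ of a DAG, with $m\ge2$. We write $y\preceq z$ if $z$ is reachable from $y$, allowing $z=y$, and $y\prec z$ if in addition $z\ne y$. Each query $q_i$, $i\in[n]$, has an exact match $E(q_i)\in[m]$, and its relevant set is $S(q_i)=\{z:E(q_i)\preceq z\}$. Let $\cS$ be the family of distinct relevant sets. Then $|\cS|\le m$, and every $S\in\cS$ is \emph{closed}: if $y\in S$ and $y\preceq z$ for a document $z$, then $z\in S$.

\begin{definition}[Width]
A \emph{chain} is a set of pairwise comparable documents, and an \emph{antichain} is a set of pairwise incomparable ones. The \emph{width} of a set is the size of its largest antichain. An HR problem has width at most $w$, where $w\in[m]$, if every $S\in\cS$ has width at most $w$.
\end{definition}

The DAG as a whole may contain much larger antichains. For example, a tree with edges from children to parents gives an HR problem of width $1$, however many leaves it has. Dilworth's theorem states that a set of width at most $w$ has a partition into at most $w$ chains, and bipartite matching finds one in polynomial time.

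\paragraph{Dual Encoders (DEs).}
Vectors $\{\vq_i\}_{i=1}^n,\{\vx_y\}_{y=1}^m\subset\R^d$ \emph{solve} HR with threshold $r$ and gap $\eps>0$ if
\[
\langle\vq_i,\vx_y\rangle\ge r+\eps\quad\text{for }y\in S(q_i),
\qquad
\langle\vq_i,\vx_y\rangle\le r-\eps\quad\text{for }y\notin S(q_i).
\]
Without a constraint on the norms, the gap can be changed by rescaling. When all the vectors have unit norm, we call $\eps$ the \emph{margin}.

\section{The Geometry of Hierarchies of Bounded Width}
\label{sec:geometry}

Suppose first that the whole DAG splits into $w$ chains. Give each chain two coordinates. A document at position $j$ from the top of its chain has $(1,j)$ in the coordinates of that chain and zeros elsewhere. A query whose relevant set contains the top $\ell$ documents of the chain has $(\ell+\frac12,-1)$ there. This solves HR in dimension $2w$.

In general the chains depend on the query, and we build them into the solutions of one linear system. Add $w$ \emph{virtual roots} $m+1,\dots,m+w$, each above every document, and let $Z=[m+w]$. A \emph{link} is a pair $(y,z)\in[m]\times Z$ with $y\preceq z$, and it is a \emph{loop} if $z=y$. A \emph{matching} is an injective map $M:[m]\to Z$ with $y\preceq M(y)$ for all $y$. A partition of $S$ into at most $w$ chains gives a matching $M_S$, which sends each element of $S$ to the next element up its chain, sends the tops of the chains to distinct virtual roots, and fixes all other documents. Thus \emph{a document is irrelevant exactly when it is matched to itself}.

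The system has one unknown $f(z)\in\R^3$ for each $z\in Z$ and one vector equation for each document:
\begin{equation}\label{eq:system}
\sum_{z\in Z:\ y\preceq z}K^{\omega(y,z)}A_{yz}\,f(z)=0\qquad(y\in[m]).
\end{equation}
Its solution space has dimension $3(m+w)-3m=3w$, and this will be the space of query embeddings. Let $v(a)=(1,a,a^2)^\top$. We choose the coefficients so that each query has a solution in which $f(z)$ points nearly along $v(y)$, where $y$ is the document matched to $z$. A linear test on $f(y)$ then tells whether $y$ is matched to itself.

The coefficients are as follows. For $p=(p_0,p_1,p_2)^\top$ let
\begin{equation}\label{eq:maps}
\begin{gathered}
\varphi_a(p)=a^2p_0-2ap_1+p_2,\qquad
T_ap=(p_0,\ p_1-ap_0,\ \varphi_a(p))^\top,\\
Jp=(p_2,\ \delta p_1,\ -\delta^2p_0)^\top,\qquad
A_{yz}=T_{-z}JT_y,
\end{gathered}
\end{equation}
and set $\delta=(3m)^{-14}$, $\kappa=(3m)^{36}$, $K=(2m\kappa)^m$ and $R=4m^4$. The exponents $\omega$ are drawn in Algorithm~\ref{alg:main}.

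\begin{algorithm}[ht]
\caption{~~Embeddings of dimension $3w$ for Hierarchical Retrieval}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Input:} An HR problem of width at most $w$.
\State Set $\omega=0$ on loops. On every other link, draw $\omega$ independently and uniformly from $\{mR+1,\dots,mR+R\}$.
\State For $j\in[w]$, let $X_{m+j}\in\R^{3\times3w}$ be the projection onto the $j$-th block of three coordinates.
\State For each document $y$, ancestors first, set
\[
X_y=-A_{yy}^{-1}\sum_{z\in Z:\ y\prec z}K^{\omega(y,z)}A_{yz}X_z,
\qquad
\vx_y=X_y^\top\big(y^2-\tfrac12,\ -2y,\ 1\big)^\top.
\]
\State For each query, split $S=S(q_i)$ into at most $w$ chains, without reference to $\omega$. Solve (\ref{eq:system}) with $f(z)=v(0)$ at the $w$ nodes outside the image of $M_S$. Set $\vq_i=(f(m+1),\dots,f(m+w))$.
\State \textbf{Output:} $\{\vq_i\}_{i=1}^n$ and $\{\vx_y\}_{y=1}^m$.
\end{algorithmic}
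\end{algorithm}

\begin{theorem}\label{thm:main}
Consider an HR problem of width at most $w$, and let $\eps>0$. In dimension
\[
d=3w
\]
there are embeddings $\{\vq_i\}_{i=1}^n,\{\vx_y\}_{y=1}^m\subset\R^d$ such that, for all $i\in[n]$ and $y\in[m]$:
\begin{itemize}
\item \textbf{Case 1:} If $y\in S(q_i)$, then $\langle\vq_i,\vx_y\rangle\ge\eps$.
\item \textbf{Case 2:} If $y\notin S(q_i)$, then $\langle\vq_i,\vx_y\rangle\le-\eps$.
\end{itemize}
With probability at least $1-1/(2m)$, Algorithm~\ref{alg:main} finds such embeddings, up to rescaling, using a number of bit operations polynomial in $m$ and $n$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. Since the threshold is zero, the vectors still solve HR after normalization, although the margin may be very small. Reversing the edges and exchanging queries with documents gives the same bound when all \emph{descendant} sets have width at most $w$.

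\paragraph{Comparing Theorem~\ref{thm:main} with prior work.}
Theorem 3.1 of \citet{you2025} gives gap $\eps$ in dimension $O(\max\{s,\eps^{-2}\}\log m)$. Since one can always take $w\le s$, our bound is smaller by a factor of order at least $(s/w)\log m$. For $w=1$ it equals the optimal dimension $3$ that \citet{gokhale2026} obtain for rooted trees.

Already for $w=2$, none of the earlier bounds is a constant. Take $p$ incomparable documents, put one new document below each pair of them, and put a path of $p^2$ documents above all of them. Then $m=\Theta(p^2)$ and $s=\Theta(m)$. The graph contains a subdivided $p$-clique, so its treewidth is $\Omega(\sqrt m)$, and every spanning forest leaves $\Omega(m)$ cross-edges. Each of $2s+1$, $t\log m$ and $c+3$ is therefore $\Omega(\sqrt m)$. Theorem~\ref{thm:main} gives dimension $6$ for this and every other problem of width $2$. The classical bound $2s+1$ can be smaller than $3w$ only when $w>2s/3$, and then by a factor below $3/2$.

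\section{Improving the Margin for Hierarchical Retrieval}
\label{sec:margin}

For a large margin we return to a single chain partition shared by all queries. No such partition need be optimal for all of them, but there is always one that loses only a logarithmic factor.

\begin{lemma}\label{lem:chains}
For every HR problem of width at most $w$, one can find in polynomial time a partition of the documents into chains such that each relevant set meets at most $5w\ln(em/w)$ of them.
\end{lemma}

A relevant set meets each chain in a top segment, and a segment is a union of few dyadic intervals. We use these intervals as coordinates and then apply a random projection, as in \citet{bendavid2002}.

\begin{theorem}\label{thm:margin}
Consider an HR problem of width at most $w$ with $|S(q_i)|\le s$ for all $i$, and let
\begin{equation}\label{eq:k}
k=\min\{s,\ \lceil5w\ln(em/w)\rceil\},\qquad \sigma=k\log_2^2(4s/k).
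\end{equation}
There are unit vectors of dimension $d=O(\sigma\log m)$ that solve HR with margin $1/(6\sqrt\sigma)$. They can be found in polynomial time with high probability.
\end{theorem}

Both statements are proved in Appendix~\ref{app:margin}.

\paragraph{Comparing Theorem~\ref{thm:margin} with prior work.}
The function $\log_2^2(4x)/x$ is bounded for $x\ge1$, so $\sigma=O(s)$. Up to constants, Theorem~\ref{thm:margin} is therefore never worse than margin $\Omega(1/\sqrt s)$ in dimension $O(s\log m)$ \citep{you2025,bangachev2026}. It improves both quantities by unbounded factors as soon as $s/(w\log m)\to\infty$. For constant width, the dimension is $O(\log^4m)$ and the margin is $\Omega(\log^{-3/2}m)$ at every depth.

\section{Limits of Dual Encoders for Hierarchical Retrieval}
\label{sec:limits}

The next theorem shows how far the two constructions could be improved. Part (a) is the known obstruction for sparse sets \citep{amy2016}, placed inside a hierarchy, and part (c) is a standard counting argument.

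\begin{theorem}\label{thm:lower}
Let $w\ge1$.
\begin{enumerate}
\item[(a)] Some HR problem of width $w$ needs dimension at least $2w+1$ with threshold zero, and at least $2w$ with any threshold.
\item[(b)] Let $m\ge12w^2$ and $s>w$, and define $k$ by (\ref{eq:k}). Some HR problem with at most $m$ documents, width $w$ and relevant sets of size at most $s$ allows only margin $O(1/\sqrt k)$, in any dimension.
\item[(c)] Let $m\ge4w$ be even. If every HR problem with $m$ documents and width at most $w$ can be solved with margin $\eps$ in $\R^d$, then
\[
d\ge\frac{w\log(m/(2w))}{4\log(9/\eps)}.
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. By part (a), the worst-case dimension with threshold zero lies between $2w+1$ and $3w$. In the range of part (b), the margin in Theorem~\ref{thm:margin} is optimal up to a factor $O(\log(4s/k))$. Part (c) shows that dimension $3w$ forces the margin to decay at least polynomially in $m/w$, so the dimension of Theorem~\ref{thm:main} and the margin of Theorem~\ref{thm:margin} cannot be had together.

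\section{Conclusion}

The worst-case dimension of hierarchical retrieval is $\Theta(w)$, where $w$ is the width of the relevant sets, regardless of the depth and size of the hierarchy. Up to logarithmic factors, the width also governs the margin. We have not determined the constant between $2$ and $3$ in the dimension, or whether the factor $\log(4s/k)$ in the margin is needed. Our constructions take the DAG as input, and we do not address whether training on query-document pairs finds comparable embeddings.

\appendix

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

In this section $\|\cdot\|$ denotes the maximum norm on vectors and the operator norm it induces. From (\ref{eq:maps}),
\[
\varphi_a(v(b))=(a-b)^2\qquad\text{and}\qquad T_av(b)=v(b-a).
\]
The vectors $v(b)$ span $\R^3$, so $T_a^{-1}=T_{-a}$, and every $A_{yz}$ is invertible. Let $\eta=1/(8m+4)$. For $a\in\{0,1,\dots,m\}$, define a narrow cone around $v(a)$ by
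\[
C_a=\{p\in\R^3:\ |p_1-ap_0|\le\eta p_0,\ \ |p_2-a^2p_0|\le\eta p_0\}.
\]
This cone is closed and convex, and its nonzero elements have $p_0>0$. For $p\in C_a$ and $y\in[m]$,
\begin{equation}\label{eq:read}
|\varphi_y(p)-(y-a)^2p_0|\le(2y+1)\eta p_0\le p_0/4.
\end{equation}

The first lemma describes what happens when the equation of a document $y$ is solved for one of its unknowns. Whichever unknown is chosen, contributions from the other cones land in $C_y$.

\begin{lemma}\label{lem:cones}
Let $y\in[m]$, let $z,z'\in Z$ be distinct, and put $P=-A_{yz}^{-1}A_{yz'}$. Then $\|P\|\le\kappa$, and $P$ maps $C_a\setminus\{0\}$ into $C_y\setminus\{0\}$ for every $a\in\{0,\dots,m\}$ with $a\ne y$.
\end{lemma}

\begin{proof}
Let $J'=-\delta^2J^{-1}$, so that $J'p=(p_2,-\delta p_1,-\delta^2p_0)^\top$. Then
\[
\delta^2P=(T_{-y}J'T_z)(T_{-z'}JT_y).
\]
Both $J$ and $J'$ have norm $1$, and both are within $\delta$ of the map $J_0p=p_2\,v(0)$. For $|b|\le2m$ we have $\|T_b\|=(1+|b|)^2\le(3m)^2$. Hence $\|P\|\le\delta^{-2}(3m)^8=\kappa$.

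Take $p\in C_a$ with $p_0=1$, so that $\|p\|\le2m^2$. Since
\[
T_{-z'}J_0T_y\,p=\varphi_y(p)\,v(z')\qquad\text{and}\qquad T_{-y}J_0T_z\,v(z')=(z-z')^2\,v(y),
\]
replacing $J$ and $J'$ by $J_0$ gives
\[
\delta^2Pp=\lambda v(y)+e,\qquad \lambda=(z-z')^2\varphi_y(p),\qquad \|e\|\le2\delta(3m)^8\cdot2m^2\le(3m)^{-4}.
\]
As $a\ne y$ and $z\neq z'$, inequality (\ref{eq:read}) gives $\lambda\ge3/4$. The coordinate $\lambda+e_0$ of $\delta^2Pp$ is therefore at least $1/2$. Both $|e_1-ye_0|$ and $|e_2-y^2e_0|$ are at most $2m^2(3m)^{-4}\le\eta/2$. Thus $Pp\in C_y\setminus\{0\}$.
\end{proof}

Next we single out one matching for each relevant set. The \emph{weight} of a matching $M$ is $\sum_y\omega(y,M(y))$. We use the isolation lemma of \citet{mvv1987}: if $N$ elements receive independent weights, each uniform on $R$ consecutive integers, then a fixed nonempty family of subsets has a unique heaviest member with probability at least $1-N/R$.

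\begin{lemma}\label{lem:matching}
With probability at least $1-1/(2m)$, for every $S\in\cS$ there is a matching $M$ with the same image as $M_S$ such that
\begin{enumerate}
\item[(i)] $M(y)=y$ if and only if $y\notin S$, and
\item[(ii)] every other matching with this image has strictly smaller weight.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $S$, and let $M$ be any matching with the same image as $M_S$. This image contains $[m]\setminus S$. If $z\in[m]\setminus S$, then $M^{-1}(z)\preceq z$, so $M^{-1}(z)\notin S$ because $S$ is closed. Thus $M^{-1}$ permutes $[m]\setminus S$. Following a cycle of this permutation and using antisymmetry of $\preceq$ shows that it is the identity. So $M$ fixes every document outside $S$. It uses at most $|S|$ non-loop links, with equality exactly when (i) holds.

If (i) fails, the weight of $M$ is at most $(|S|-1)(mR+R)<|S|mR$, which is less than the weight of $M_S$. Hence every heaviest matching with this image satisfies (i). A matching is determined by its set of non-loop links, and there are at most $2m^2$ non-loop links in total. By the isolation lemma, the heaviest matching is unique except with probability $2m^2/R=1/(2m^2)$. A union bound over the at most $m$ sets in $\cS$ completes the proof.
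\end{proof}

Fix $S\in\cS$ and a matching $M$ as in Lemma~\ref{lem:matching}. For $z\in Z$, let $o(z)=M^{-1}(z)$ if $z$ is in the image of $M$, and let $o(z)=0$ otherwise.

\begin{lemma}\label{lem:solution}
The system (\ref{eq:system}) has exactly one solution with $f(z)=v(0)$ whenever $o(z)=0$. It satisfies $f(z)\in C_{o(z)}\setminus\{0\}$ for every $z\in Z$.
\end{lemma}

\begin{proof}
Solving the equation of $y$ for $f(M(y))$ gives the equivalent system
\begin{equation}\label{eq:fixed}
f(M(y))=\sum_{\substack{z\in Z:\ y\preceq z\\ z\ne M(y)}}K^{\omega(y,z)-\omega(y,M(y))}\big({-A_{y,M(y)}^{-1}}A_{yz}\big)f(z)\qquad(y\in[m]).
\end{equation}
Every $z$ in this sum has $o(z)\ne y$. By Lemma~\ref{lem:cones}, its coefficient maps $C_{o(z)}\setminus\{0\}$ into $C_y\setminus\{0\}$.

Put $h(y)=f(M(y))$ and write (\ref{eq:fixed}) as $h=Bh+g$, where $g$ collects the terms with $o(z)=0$. Let $\mathcal C=C_1\times\dots\times C_m$. Then $g\in\mathcal C$ and $B\mathcal C\subseteq\mathcal C$.

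\emph{The powers of $B$ decay.} Form a directed graph on $[m]$ with an arc $y\to y'$ whenever $y'\ne y$ and $y\preceq M(y')$. Give this arc the cost $c(y,y')=\omega(y,M(y'))-\omega(y,M(y))$. The $3\times3$ block $B_{yy'}$ vanishes unless $y\to y'$ is an arc, and then $\|B_{yy'}\|\le\kappa K^{c(y,y')}$.

Given a simple directed cycle, reassign $y$ to $M(y')$ for each of its arcs $y\to y'$. This produces a different matching with the same image, and the change in weight is the cost of the cycle. By (ii) and integrality, every simple cycle has cost at most $-1$.

Repeatedly removing simple cycles from a walk with $L$ arcs leaves a path with fewer than $m$ arcs. Each removed cycle has at most $m$ arcs, so at least $L/m-1$ cycles are removed. The walk therefore has cost at most $c_0-L/m$, where $c_0=1+m\max\omega$. Each block of $B^L$ is a sum over at most $m^L$ walks, so its norm is at most
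\[
(m\kappa)^LK^{c_0-L/m}=K^{c_0}2^{-L}.
\]
It follows that $I-B$ is invertible and that the unique solution is $h=\sum_{L\ge0}B^Lg$. This lies in the closed convex cone $\mathcal C$. Hence $f(z)\in C_{o(z)}$ for every $z\in Z$.

\emph{No value is zero.} All terms on the right of (\ref{eq:fixed}) lie in $C_y$, whose nonzero elements have $p_0>0$, so they cannot cancel. Thus $f(M(y))\ne0$ as soon as $f(z)\ne0$ for one $z$ in the sum.

Consider first the elements of $S$ and the virtual roots, by induction upwards along $\prec$. Let $z$ be one of them. If $o(z)=0$, then $f(z)=v(0)\ne0$. Otherwise $z=M(y)$, and (i) shows that $y\in S$ and $y\prec z$. The sum for $y$ then contains a term in $f(y)$, which is nonzero by induction. So $f(z)\ne0$.

Finally, let $y\in[m]\setminus S$. Then $M(y)=y$, and the sum for $y$ contains a term in $f(m+1)\ne0$. So $f(y)\ne0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
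Assume that the event of Lemma~\ref{lem:matching} holds. Fix a query $q_i$, and let $S=S(q_i)$. Since $M$ and $M_S$ have the same image, the solution $f$ computed by Algorithm~\ref{alg:main} is the one in Lemma~\ref{lem:solution}. We have $f(z)=X_z\vq_i$ at the virtual roots by definition. The recursion for $X_y$ is (\ref{eq:system}) solved for $f(y)$, so $f(y)=X_y\vq_i$ for all documents as well. Writing $p=f(y)$, we obtain
\[
\langle\vq_i,\vx_y\rangle=\varphi_y(p)-p_0/2,\qquad p\in C_{o(y)},\qquad p_0>0.
\]
If $y\in S$, then $o(y)\ne y$ by (i), and (\ref{eq:read}) shows that the score is at least $p_0/4>0$. If $y\notin S$, then $o(y)=y$, and the score is at most $-p_0/4<0$. There are finitely many scores, so multiplying the query vectors by a large constant gives gap $\eps$.

For the running time, $\log K=O(m\log m)$ and $\omega=O(m^5)$, so the coefficients of (\ref{eq:system}) are rationals of polynomial bit length. The matrices $X_y$ and the vectors $\vq_i$ are obtained from nonsingular linear systems of size $3m$ with these coefficients. Such systems can be solved exactly with polynomially many bit operations.
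\end{proof}

\section{Proofs of Lemma~\ref{lem:chains} and Theorem~\ref{thm:margin}}
\label{app:margin}

\begin{proof}[Proof of Lemma~\ref{lem:chains}]
A chain partition is the same as a partial injective map $N$ on $[m]$ with $y\prec N(y)$, which sends each document to the next one up its chain. The documents where $N$ is undefined are the \emph{tops}. A closed set $S$ meets a chain exactly when it contains its top, so the number $k_S$ of chains it meets is the number of tops in $S$.

We run a local search on an exponential potential, starting from singletons. For the current partition define
\[
\Phi=\sum_{S\in\cS}2^{k_S},\qquad \mu(S)=2^{k_S}/\Phi,\qquad \pi(y)=\sum_{S\in\cS:\ y\in S}\mu(S).
\]

\emph{An improving step.} Suppose that, for some $j\in[m]$, there are $j+1$ tops $a$ with $\pi(a)\ge3w/j$. Call them \emph{heavy}. Let $\theta=w/j$ and $F=\{y:\pi(y)\ge\theta\}$. Every antichain $A\subseteq F$ satisfies
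\[
\theta|A|\le\sum_{y\in A}\pi(y)=\sum_S\mu(S)\,|A\cap S|\le w.
\]
So $F$ has width at most $j$, and it has a chain partition $N'$ with at most $j$ tops.

Draw $N$ and $N'$ as two matchings in a bipartite multigraph on a left and a right copy of $[m]$, joining $y$ on the left to $N(y)$ and $N'(y)$ on the right. The left copy of a heavy top has no $N$-edge. It therefore starts a maximal alternating path, possibly with no edges, which leaves left vertices by $N'$-edges and right vertices by $N$-edges. Every other left vertex on this path has an $N$-edge, so the $j+1$ paths are distinct components. Hence one of them, starting at $a$ say, does not end at the left copy of a top of $N'$. It ends either at a right vertex with no $N$-edge, or at a left vertex $b\notin F$.

Exchange the $N$-edges of this path for its $N'$-edges. This gives a new chain partition of $[m]$. In the first case, $a$ is removed from the set of tops. In the second case, $a$ is replaced by $b$, and $\pi(b)<\theta$. For $\alpha,\beta\in\{0,1\}$ we have $2^{\beta-\alpha}\le1-\alpha/2+\beta$. Apply this with $\alpha$ and $\beta$ indicating $a\in S$ and $b\in S$, taking $\beta=0$ in the first case. The new potential is at most
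\[
\Phi\,(1-\pi(a)/2+\theta)\le\Phi\,(1-\theta/2)\le\Phi\,(1-1/(2m)).
\]
Since $1\le\Phi\le m2^m$, the search stops after $O(m^2)$ steps, each taking polynomial time.

\emph{The final partition.} When no step applies, the $(j+1)$-st largest value of $\pi$ on the tops, if there is one, is below $3w/j$ for every $j\ge1$. Using $\pi\le1$ for the largest $w+1$ values gives
\[
\sum_S\mu(S)k_S=\sum_{\text{tops }a}\pi(a)\le w+1+\sum_{j=w+1}^m\frac{3w}{j}\le3w\ln(em/w).
\]
For every $S$ we have $\log_2\Phi=k_S+\log_2(1/\mu(S))$. Average this identity over $\mu$, whose entropy is at most $\log_2m$, to get
\[
\max_Sk_S\le\log_2\Phi\le3w\ln(em/w)+\log_2m\le5w\ln(em/w).
\]
The last step uses $w\ln(em/w)\ge\ln m$, which holds because $x\ln(em/x)$ is increasing on $[1,m]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:margin}]
In the partition of Lemma~\ref{lem:chains}, each relevant set meets at most $k$ chains, and it meets each in a top segment. Cut every chain, starting from its top, into pieces of $L=\lceil s/k\rceil$ documents, allowing the last piece to be shorter. A relevant set now meets at most $k+s/L\le2k$ pieces, again in top segments.

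Number the documents of each piece $1,2,\dots$ from the top, and let $\ell=\lfloor\log_2L\rfloor+1\le\log_2(4s/k)$. Introduce one coordinate for each piece and each dyadic interval $\{j2^t+1,\dots,(j+1)2^t\}$, with $0\le t<\ell$, that meets the piece. Let $\widehat{\vx}_y$ be the indicator vector of the $\ell$ intervals containing $y$.

By binary expansion, a top segment of a piece is a disjoint union of at most $\ell$ such intervals. Let $\widehat{\vq}_i$ be the indicator vector of the at most $2k\ell$ intervals that partition $S(q_i)$ in this way. Add one coordinate, equal to zero on documents, to bring the squared Euclidean norm of each $\widehat{\vq}_i$ up to $2k\ell$. After normalization, the score of a relevant pair is
\[
\gamma=\frac1{\ell\sqrt{2k}}\ge\frac1{\sqrt{2\sigma}},
\]
and the score of an irrelevant pair is $0$.

There are at most $2m$ distinct unit vectors. By the lemma of \citet{jl1984}, with high probability a random linear map into dimension $O(\xi^{-2}\log m)$ changes all their inner products and squared norms by at most $\xi$. Take $\xi=\gamma/10$ and normalize again. Each score changes in total by at most $2\xi/(1-\xi)\le\gamma/4$. With threshold $\gamma/2$, the margin is at least $\gamma/4\ge1/(6\sqrt\sigma)$, and the dimension is $O(\sigma\log m)$.
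\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

\begin{proof}[Proof of part (a)]
Take $2w+1$ incomparable documents. For each subset $A$ of at most $w$ of them, add a document whose parents are the elements of $A$, and a query that has it as exact match. The width is $w$.

Suppose that the threshold is zero and $d\le2w$. The first $2w+1$ document vectors satisfy a nontrivial relation $\sum_y\lambda_y\vx_y=0$. After changing its sign if necessary, the set $A=\{y:\lambda_y>0\}$ has at most $w$ elements. Let $\vq$ be the embedding of its query. Then $\lambda_y\langle\vq,\vx_y\rangle>0$ whenever $\lambda_y\ne0$, which contradicts the relation. So $d\ge2w+1$. Any other threshold can be moved to zero with one extra coordinate, which gives $d\ge2w$ in general.
\end{proof}

\begin{proof}[Proof of part (b)]
Let $H=\lfloor\log_4(m/3)\rfloor$ and $h=\min\{H,\lfloor(s-1)/w\rfloor\}$. Then $h\ge1$, $2^H\ge w$ and $wh=\Omega(\min\{s,w\log m\})=\Omega(k)$.

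Create a document $(j,u)$ for each $j\in[w]$ and each nonempty binary string $u$ of length at most $h$. Its ancestors are the documents $(j,u')$ with $u'$ a nonempty prefix of $u$. Identify the field $\mathbb F$ of order $2^H$ with $\{0,1\}^H$, and fix distinct $c_1,\dots,c_w\in\mathbb F$. For $(a,b)\in\mathbb F^2$, let $u_j$ be the first $h$ bits of $a+bc_j$. Add a document with parents $(1,u_1),\dots,(w,u_w)$, and a query that has it as exact match. There are at most $w2^{h+1}+4^H\le3\cdot4^H\le m$ documents. Each relevant set has width $w$ and size $wh+1\le s$.

Suppose that unit vectors solve this problem with margin $\eps$. Choose $(a,b)$ uniformly at random, and let $\vq$ be the embedding of its query. The strings $u_j$ are uniform and pairwise independent. For $j\in[w]$ and $t\in[h]$, let $u$ be the first $t$ bits of $u_j$, let $u'$ be $u$ with its last bit flipped, and put $\Delta_{j,t}=\vx_{(j,u)}-\vx_{(j,u')}$. Then $\langle\vq,\Delta_{j,t}\rangle\ge2\eps$ and $\|\Delta_{j,t}\|_2\le2$.

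Given the first $t-1$ bits of $u_j$, the vector $\Delta_{j,t}$ has mean zero. Together with pairwise independence, this gives $\E\langle\Delta_{j,t},\Delta_{j',t'}\rangle=0$ whenever $(j,t)\ne(j',t')$. Therefore
\[
2\eps wh\le\E\Big\|\sum_{j,t}\Delta_{j,t}\Big\|_2\le\Big(\sum_{j,t}\E\|\Delta_{j,t}\|_2^2\Big)^{1/2}\le2\sqrt{wh},
\]
and $\eps\le1/\sqrt{wh}=O(1/\sqrt k)$.
\end{proof}

\begin{proof}[Proof of part (c)]
Take $m/2$ upper and $m/2$ lower documents. Let each lower document choose $w$ upper parents and be the exact match of a query. This gives $\binom{m/2}{w}^{m/2}\ge(m/(2w))^{wm/2}$ problems of width $w$. Each has both relevant and irrelevant pairs, so $\eps\le1$ and its threshold lies in $[-1,1]$.

The unit sphere in $\R^d$ has an $(\eps/4)$-net with at most $(9/\eps)^d$ points, and $[-1,1]$ has one with at most $9/\eps$ points. Round the $m/2$ query vectors, the $m/2$ upper document vectors and the threshold to these nets. The difference between a score and the threshold changes by at most $3\eps/4$, so the rounded data still determine the problem. Hence
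\[
(9/\eps)^{md+1}\ge(m/(2w))^{wm/2}.
\]
Taking logarithms and using $md+1\le2md$ proves the claim.
\end{proof}

\end{document}
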